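# On Single- vs Multi-Input Data-Driven Open-Loop Control of Unstable Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many experiments are needed to design a near-optimal open-loop input for an unknown unstable linear system. Following Krishnan and Pasqualetti, we use $N$ white-noise experiments of length $T$ to solve a quadratic set-point task of the same length, and we measure the additive suboptimality gap. The process noise is nondegenerate Gaussian, $T$ grows, and $N$ exceeds a fixed power of $T$. For nondegenerate set points, the direct design has gap $\rho^{2T+o(T)}/N$, where $\rho>1$ is the spectral radius. With one input and one output, an indirect least-squares design has gap $O(T\log^2(NT)/N)$ in probability, wherever the poles lie. With $m\ge2$ inputs, an obstruction can appear that no design avoids. For almost every input matrix, we determine the limit of the best achievable gap when $N^{1/(2T)}\to\gamma$ and $\gamma$ is not the modulus of an unstable pole. The limit is a staircase function of $\gamma$. It is an explicit quadratic form whose trace, for simple poles $\lambda$, is $(m-1)\sum_{|\lambda|>\gamma}(|\lambda|^2-1)/|\lambda-1|^2$. A penalized least-squares design attains it without knowledge of the system.

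## I. Introduction

Krishnan and Pasqualetti [1] compare direct and indirect data-driven predictive control. They find that the indirect design is preferable for small datasets and the direct design for large ones, and they explain the effect of the horizon by counting parameters. Their formulation has an unusual feature: the system need not be stable, yet both the experiments and the designed input run in open loop. A good input must then cancel each unstable mode to a precision that is exponential in the horizon. We ask when noisy data can supply this precision. The answer also gives, for long horizons, the technique-independent comparison that [1] leaves open.

Consider the system
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t,\qquad x_0=0, \tag{1}$$
with $n$ states, $m$ inputs and $p$ outputs. Throughout, $(A,B)$ is controllable, $(A,C)$ is observable, and $C$ has no zero row. The $w_t$ are i.i.d. $\mathcal N(0,\Omega)$ with $\Omega\succ0$. Stacking $\mathbf u=(u_0,\dots,u_{T-1})$, $\mathbf w=(w_0,\dots,w_{T-1})$ and $\mathbf y=(y_1,\dots,y_T)$ gives $\mathbf y=\mathcal G\mathbf u+\mathcal G'\mathbf w$. The task is to choose $\mathbf u$ to minimize the expectation of
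$$F(\mathbf u,\mathbf y)=\sum_{t=0}^{T-1}u_t^\top Qu_t+(y_{t+1}-y_{\rm ref})^\top R\,(y_{t+1}-y_{\rm ref}),\qquad Q,R\succ0 .$$
The noise adds a constant to this expectation. The optimal input $\mathbf u^*$ therefore minimizes $J(\mathbf u)=F(\mathbf u,\mathcal G\mathbf u)$, and the suboptimality gap is
$${\rm Gap}(\mathbf u)=J(\mathbf u)-J(\mathbf u^*).$$
For unstable $A$, the noise constant is itself exponentially large. The gap measures the part of the cost that the designer can influence, namely that of the mean trajectory.

The system is unknown. The data are $N$ independent experiments of length $T$ on (1), with i.i.d. $\mathcal N(0,I_m)$ inputs independent of the noise. They form the columns of matrices $U$ and $Y$. We call an eigenvalue $\lambda$ of $A$ *unstable* if $|\lambda|>1$, and write $\rho$ for the spectral radius.

**Contributions.** We fix the system and let the horizon grow.

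1. For $\rho>1$, a nondegenerate set point and $N\ge T^6$, the direct design of [1] has gap $\rho^{2T+o(T)}/N$ (Theorem II.2).
2. For $m=p=1$, the indirect design with a model of logarithmic order has gap $O(T\log^2(NT)/N)$ in probability, for every $A$ (Theorem II.4). The two designs are thus exponentially separated.
3. Our main result holds for all $m$ and $p$. If $N$ exceeds a fixed power of $T$ and grows at a noncritical exponential rate, we find the exact limit of the best gap over all designs, for almost every $B$ (Theorem III.2). The limit is zero for one input. For several inputs it can stay positive until $N$ is exponentially large. When it is positive, every design whose input converges to $\mathbf u^*$ has an exponentially large gap.

**Related work.** Links between direct and indirect formulations are developed in [2], [3]. The closest statistical comparison is that of Somalwar et al. [4], who obtain exact large-sample errors of single-step and multi-step predictors for stable systems at a fixed horizon. Tu and Recht [5] prove polynomial separations between model-based and model-free methods.

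He et al. [6] give a lower bound for all data-driven predictive controllers that return state-feedback gain sequences. It concerns a quadratic surrogate of the gap and is evaluated numerically. The bounds in [7], [8] concern large samples for a fixed task, where the gap has order $1/N$ and certainty equivalence is efficient. The hardness results in [9], [10] are exponential in the state dimension. Here the dimension is fixed, the upper and lower bounds agree including the constant, and certainty equivalence can fail exponentially. To our knowledge, neither the staircase nor its dependence on the number of inputs has been described before.

Several ingredients are known. Unstable modes can be estimated exponentially fast [11], and independent experiments allow identification without stability [12], [13]. Autoregressive models of growing order are analyzed in [14]. Adding a prediction-uncertainty penalty to the certainty-equivalent cost is the approach of [15], and our penalty is of that kind. We use coprime factorizations as in [16]. Our formulas resemble those for tracking limitations of known systems [17]. Lower bounds for almost every parameter are familiar from [18].

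## II. Data-driven design over long horizons

We identify a length-$T$ signal with a polynomial of degree less than $T$, so that $\mathbf u(z)=\sum_tu_tz^t$ and $\mathbf y(z)=\sum_ty_{t+1}z^t$. A lower triangular block Toeplitz matrix is then multiplication by a power series modulo $z^T$. In particular,
$$\mathcal G'=C(I-zA)^{-1},\qquad \mathcal G=\mathcal G'B .$$
Scalar series act channel by channel and commute with all other series. We write $\|\cdot\|$ for the Euclidean norm of a signal and for the induced norm of a series. The constants in $\lesssim$ may depend on the system, the task and the rate $\gamma$ of Section III. They never depend on $T$, $N$, the model order or the confidence level.

For an eigenvalue $\lambda$, let $n_\lambda$ be its algebraic multiplicity and $\mu_\lambda$ the size of its largest Jordan block. Set
$$a(z)=\prod_\lambda(1-\lambda z)^{\mu_\lambda}.$$
Let $P\succeq0$ be the stabilizing solution of the Riccati equation
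$$P=C^\top RC+A^\top PA-K^\top SK,\qquad S=Q+B^\top PB,\qquad K=S^{-1}B^\top PA .$$
With $A_K=A-BK$, define
$$D(z)=\big(I-zK(I-zA_K)^{-1}B\big)S^{-1/2},\qquad \bar\omega=S^{-1/2}B^\top(I-A_K^\top)^{-1}C^\top Ry_{\rm ref}.$$
As $T\to\infty$, the optimal input converges coefficientwise to $D(z)\bar\omega/(1-z)$ (Appendix A). We call the set point *nondegenerate* if $\bar\omega\neq0$.

Given a model $\widehat{\mathcal G}$, the certainty-equivalent input $\widehat{\mathbf u}$ minimizes $F(\mathbf u,\widehat{\mathcal G}\mathbf u)$. It is insensitive to model errors that enter through the noise channel, even though $\|\mathcal G'\|$ may be exponentially large.

**Lemma II.1 (Perturbation through the noise channel).** *If $\widehat{\mathcal G}=\mathcal G+\mathcal G'Z$ for some $Z\in\mathbb R^{nT\times mT}$, then*
$$\|\widehat{\mathbf u}-\mathbf u^*\|+\|\widehat{\mathcal G}\widehat{\mathbf u}-\mathcal G\mathbf u^*\|\lesssim\sqrt T\,\|Z\| .$$

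The proof is in Appendix B. The lemma controls the input and the predicted output. The designs below differ in the true output $\mathcal G\widehat{\mathbf u}$.

### A. Direct data-driven control

When $U$ has full row rank, the direct input $\widehat{\mathbf u}_{\rm direct}$ of [1] is the certainty-equivalent input for $\widehat{\mathcal G}=YU^\dagger$.

**Theorem II.2 (Gap of the direct design).** *Let $\rho>1$, $\bar\omega\ne0$ and $N=N(T)\ge T^6$. For any $m$ and $p$, as $T\to\infty$,*
$$\big(N\cdot{\rm Gap}(\widehat{\mathbf u}_{\rm direct})\big)^{1/(2T)}\to\rho\quad\text{in probability.}$$

The proof is in Appendix C. The upper bound on the model error in [1] already contains a noise variance that grows like $\rho^{2T}$. Theorem II.2 shows that the gap really does inherit this growth.

### B. Indirect data-driven control

Fix an order $L\le T$. For each output $i$, let $(\widehat\alpha_i,\widehat\beta_i)$ minimize
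$$\sum_{k=1}^N\ \sum_{t=L-1}^{T-1}\big(\alpha\,\mathbf y_i^{(k)}-\beta\,\mathbf u^{(k)}\big)_t^2 \tag{2}$$
over scalar polynomials $\alpha$ with $\alpha(0)=1$ and $1\times m$ polynomials $\beta$, both of degree less than $L$. The identified model $\widehat{\mathcal G}_{\rm id}$ has rows $\widehat\beta_i/\widehat\alpha_i$, and $\widehat{\mathbf u}_{\rm id}$ is its certainty-equivalent input. For $m=p=1$ this is the indirect design of [1], except that we do not force the last coefficient of $\beta$ to be zero.

Let $\mathcal G_i$ be the $i$th row of $\mathcal G(z)$, and put $E_i=\widehat\alpha_i\mathcal G_i-\widehat\beta_i$. Since $\widehat\alpha_i$ is scalar,
$$\big(\mathcal G_i-\widehat\beta_i/\widehat\alpha_i\big)\mathbf u=E_i\,(\widehat\alpha_i^{-1}\mathbf u). \tag{3}$$
The second factor is known to the designer. The first is small regardless of stability.

**Lemma II.3 (Identified model).** *There is $r\in(0,1)$ such that the following holds for every sufficiently large constant $c_0$. Let $T\ge2$, $\delta\in(0,1)$, $c_0\log T\le L\le T$ and $N\ge c_0L^2/\delta$, and set*
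$$\varepsilon^2=\frac{L^2}{N\delta}+Tr^L\,\mathbf 1_{\{L<T\}} .$$
*With probability at least $1-\delta$, for all $i$ and all $\mathbf u$,*
$$\|E_i\|\lesssim\varepsilon,\qquad \|\widehat\alpha_i^{-1}\mathbf u\|\lesssim\|a^{-1}\mathbf u\| .$$

**Theorem II.4 (Gap of the indirect design).** *Let $p=1$. Under the conditions of Lemma II.3, with probability at least $1-\delta$:*

*(i) $\|\widehat{\mathbf u}_{\rm id}-\mathbf u^*\|^2\lesssim T\varepsilon^2$;*

*(ii) if also $m=1$, then ${\rm Gap}(\widehat{\mathbf u}_{\rm id})\lesssim T\varepsilon^2$.*

*For $L=\min\{T,\lceil c_0\log(NT)\rceil\}$, we have $T\varepsilon^2\lesssim T\log^2(NT)/(N\delta)$.*

The proofs are in Appendices D and E. For one input and one output, a nearly linear number of experiments makes the indirect gap small, while the direct gap is $\rho^{2T+o(T)}/N$. The separation persists at $L=T$, so it does not come from assuming a low model order.

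## III. A comparison with all data-driven designs

Let $\lambda$ be a simple unstable eigenvalue with left eigenvector $\ell$. In the mean trajectory, the terminal amplitude of this mode is $\lambda^{T-1}\ell^*B\,\mathbf u(1/\lambda)$. A good input must therefore make $\ell^*B\,\mathbf u(1/\lambda)$ exponentially small.

With one input, this says that $\mathbf u(1/\lambda)\approx0$, and $B$ drops out. With several inputs, $\mathbf u^*$ can cancel one channel against another. The data determine $B$ only to accuracy $(NT)^{-1/2}$, which is too coarse to reproduce that cancellation. A design must instead cancel the mode in each channel separately. We now compute the price of doing so.

For $\gamma\ge1$, consider the following conditions on a sequence $\omega$ in $\mathbb R^m$:
$$(D\omega)^{(j)}(1/\lambda)=0\qquad\text{for all eigenvalues with }|\lambda|>\gamma\text{ and all }0\le j<\mu_\lambda . \tag{4}$$
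They say that $\omega$ is orthogonal to a finite-dimensional space $\mathcal K_\gamma\subset\ell^2(\mathbb N,\mathbb R^m)$ of exponentially decaying sequences. For an orthonormal basis $\{k^j\}$ of $\mathcal K_\gamma$, define
$$\Xi(\gamma)=\sum_jk^j(1)\,k^j(1)^\top,\qquad \Gamma(\gamma)=\bar\omega^\top\Xi(\gamma)\,\bar\omega ,$$
where $k(1)=\sum_tk_t$. The function $\Gamma$ is nonincreasing, changes only at moduli of unstable eigenvalues, and vanishes for $\gamma\ge\rho$.

**Lemma III.1 (Heights of the steps).** *Summing over distinct eigenvalues,*
$$\operatorname{tr}\Xi(\gamma)=\sum_{|\lambda|>\gamma}(m\mu_\lambda-n_\lambda)\,\frac{|\lambda|^2-1}{|\lambda-1|^2}. \tag{5}$$
*If the only eigenvalue with $|\lambda|>\gamma$ is real and simple, with right eigenvector $v$, then*
$$\Gamma(\gamma)=\frac{\lambda+1}{\lambda-1}\ \operatorname{dist}^2\!\big(\bar\omega,\ \operatorname{span}(S^{1/2}Kv)\big). \tag{6}$$

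The proof is in Appendix F. The trace (5) does not depend on the entries of $B$, $C$, $Q$ or $R$. It is zero for $m=1$, because controllability then forces $n_\lambda=\mu_\lambda$. For a simple eigenvalue the coefficient is $m-1$.

The design that attains $\Gamma$ penalizes the known factor in (3). Take $L=T$ in (2) and set
$$\widehat{\mathbf u}_{\rm pen}=\arg\min_{\mathbf u}\ F(\mathbf u,\widehat{\mathcal G}_{\rm id}\mathbf u)+\frac{T^4}{N}\sum_{i=1}^p\|\widehat\alpha_i^{-1}\mathbf u\|^2 . \tag{7}$$
This is a least-squares problem that uses only the data and the task.

Let $\nu$ be the largest $\mu_\lambda$ with $|\lambda|=1$, or zero if there is no such eigenvalue. We say that $N=N(T)$ has *rate* $\gamma\in[1,\infty)$ if $N^{1/(2T)}\to\gamma$, $N\ge T^{6+2\nu}$, and $\gamma$ is not the modulus of an unstable eigenvalue. Polynomial growth corresponds to $\gamma=1$.

**Theorem III.2 (Best achievable gap).** *Let $N$ have rate $\gamma$, and let $T\to\infty$.*

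*(i) For every system (1) and every $\epsilon>0$,*
$$\mathbb P\{{\rm Gap}(\widehat{\mathbf u}_{\rm pen})\le\Gamma(\gamma)+\epsilon\}\to1 .$$

*Now fix $A$, $C$, $\Omega$ and the task. Let $\widehat{\mathbf u}$ be any sequence of designs, which may be randomized, know $A$, $C$ and $\Omega$, and observe the states in the experiments. For Lebesgue-almost every $B$ with $(A,B)$ controllable:*

*(ii) For every $\epsilon>0$,*
$$\mathbb P\{{\rm Gap}(\widehat{\mathbf u})\ge\Gamma(\gamma)-\epsilon\}\to1 .$$

*(iii) If $\|\widehat{\mathbf u}-\mathbf u^*\|\to0$ in probability, then for every $\gamma'>\gamma$ with $\Gamma(\gamma')>0$,*
$$\mathbb P\{{\rm Gap}(\widehat{\mathbf u})\ge(\gamma'/\gamma)^{2T}\}\to1 .$$

The proof is in Appendix G. A null set must be excluded, since a design could always return the optimal input for one particular $B$. A number $\gamma'$ as in (iii) exists whenever $\Gamma(\gamma)>0$.

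Positive steps are common. Suppose that $m\ge2$, that some eigenvalue of modulus $\rho>1$ is simple, and that $C(I-A_K)^{-1}B$ has rank $m$. Then $y_{\rm ref}\mapsto\bar\omega$ is onto. By (5), $\Gamma(\gamma)>0$ for all $\gamma<\rho$ and all $y_{\rm ref}$ outside a proper subspace.

Steps also occur with a single output. Take
$$A=\operatorname{diag}(3/2,\,0),\qquad B=Q=I_2,\qquad C=(1\ \ 1),\qquad R=y_{\rm ref}=1 .$$
With $v=(1,0)^\top$, one finds
$$S=\begin{pmatrix}7/2&1\\1&2\end{pmatrix},\qquad Kv=\begin{pmatrix}1\\1/4\end{pmatrix},\qquad S^{1/2}\bar\omega=\begin{pmatrix}3/2\\1\end{pmatrix}.$$
Formula (6) gives $\Gamma(\gamma)=5\,(5/6-49/66)=5/11$ for $\gamma<3/2$. This value is continuous in $B$, so Theorem III.2 gives a positive floor for almost every nearby input matrix.

The table summarizes the gaps for $p=1$, $\rho>1$, $\bar\omega\ne0$ and rate $\gamma=1$.

| Design | $m=1$ | $m\ge2$, almost every $B$ with $\Gamma(1)>0$ |
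|---|---|---|
| Direct | exponentially large | exponentially large |
| Indirect, $L=T$ | tends to $0$ | exponentially large |
| Penalized (7) | tends to $0$ | tends to $\Gamma(1)$, which is optimal |

The middle entry of the last column follows from Theorems II.4(i) and III.2(iii). In that column, a design can keep the gap bounded only if its input does not converge to $\mathbf u^*$.

The direct design also has an optimality property. When $\Gamma>0$ on $[1,\rho)$, no design has a vanishing gap at a rate below $\rho$, outside a null set of $B$. By Theorem II.2, the direct gap vanishes at every rate above $\rho$. For these systems, identification cannot improve the exponential rate of data needed for a vanishing gap.

## IV. Concluding remarks

For open-loop control of unstable systems, the value of identification depends on the number of inputs. With one input, it replaces an exponential data requirement by a polynomial one. With several inputs, each unstable mode $\lambda$ can impose a fixed cost on every design until about $|\lambda|^{2T}$ experiments are available.

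We have not optimized the powers of $T$, and we do not describe the transition at $\gamma=|\lambda|$. The results concern the additive open-loop gap of [1] under nondegenerate process noise. They do not cover receding-horizon implementations, in which feedback can correct an inexact cancellation.

## Appendix

### A. Preliminary facts

A rational series is *stable* if it has no pole in the closed unit disc. Its coefficients then decay exponentially, so its induced norm is bounded uniformly in $T$.

*Denominators.* Let $\mathcal G'_i$ be the $i$th row of $\mathcal G'(z)$. Let $a_i$ be its least common denominator, with $a_i(0)=1$, and put $g_i=a_i\mathcal G_i'$. Then $a_i$ divides $a$, and $\deg g_i<n$. We have $g_i(z)(I-zA)=a_i(z)C_i$ with $C_i\ne0$. A zero of $g_i$ would therefore be a zero of $a_i$, which contradicts the choice of $a_i$. By Bézout's identity, there is a polynomial column $\pi_i$ with $g_i\pi_i=1$.

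For a nonzero eigenvalue $\lambda$, the matrix $(I-zA)^{-1}$ has a pole of order $\mu_\lambda$ at $1/\lambda$. The columns of its leading Laurent coefficient lie in $\ker(A-\lambda I)$, on which $C$ is injective. Hence $a$ is the least common denominator of $\mathcal G'$. The preceding argument then shows that $1/a$ is a polynomial combination of the entries of $\mathcal G'$. Writing $\mathbf u^j$ for the $j$th input channel and $e_i$ for the standard basis of $\mathbb R^n$, we get
$$\|a^{-1}\mathbf u\|\lesssim\max_{i,j}\|\mathcal G'e_i\mathbf u^j\|, \tag{8}$$
with a constant independent of $B$.

*States.* Choose $M$ so that $A-MC$ is Schur stable. Since $x_{t+1}=(A-MC)x_t+My_t+Bu_t+w_t$, every trajectory of (1) satisfies
$$\|(x_1,\dots,x_T)\|\lesssim\|\mathbf u\|+\|\mathbf w\|+\|\mathbf y\| . \tag{9}$$

*The optimal input.* On a noise-free trajectory put $\omega_t=S^{1/2}(u_t+Kx_t)$. Then $\mathbf u=D\omega$ and $x_{t+1}=A_Kx_t+BS^{-1/2}\omega_t$. Let
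$$P_0=P-C^\top RC=A_K^\top PA_K+K^\top QK\succeq0.$$
Completing the square gives $u_t^\top Qu_t+x_{t+1}^\top Px_{t+1}=|\omega_t|^2+x_t^\top P_0x_t$. Summing over $t$,
$$\sum_{t<s}\big(u_t^\top Qu_t+y_{t+1}^\top Ry_{t+1}\big)=\sum_{t<s}|\omega_t|^2-x_s^\top P_0x_s . \tag{10}$$
Since $J$ is quadratic, ${\rm Gap}(\mathbf u)$ is the left side of (10) with $s=T$, evaluated on the trajectory driven by $\mathbf u-\mathbf u^*$. Write $\mathbf u^*=D\omega^*$. Then (9) and (10) give
$$\|\chi\|^2\lesssim{\rm Gap}\big(D(\omega^*+\chi)\big)\le\|\chi\|^2 . \tag{11}$$

From $J(\mathbf u^*)\le J(0)$ and (9), the norms of $\mathbf u^*$, $\mathcal G\mathbf u^*$, $x^*$ and $\omega^*$ are $O(\sqrt T)$. Expressing $J$ through (10) and differentiating in $\omega_t$ yields
$$\omega_t^*=S^{-1/2}B^\top\Big[(A_K^\top)^{T-1-t}P_0x_T^*+\sum_{k=0}^{T-1-t}(A_K^\top)^kC^\top Ry_{\rm ref}\Big].$$
Thus $|\omega^*_t-\bar\omega|\lesssim\sqrt T\,r^{T-t}$ for some $r<1$. Since $T\le(t+1)(T-t)$,
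$$|\omega_t^*|\lesssim\sqrt{t+1},\qquad \omega_t^*\to\bar\omega\ \text{ for each fixed }t. \tag{12}$$
By dominated convergence, $\mathbf u^*(z)\to D(z)\bar\omega/(1-z)$ locally uniformly in the open unit disc.

### B. Proof of Lemma II.1

Give input-output pairs the inner product weighted by $Q$ and $R$. Let $\Pi$ and $\widehat\Pi$ be the orthogonal projections onto the graphs of $\mathcal G$ and $\widehat{\mathcal G}$. The pairs $(\mathbf u^*,\mathcal G\mathbf u^*)$ and $(\widehat{\mathbf u},\widehat{\mathcal G}\widehat{\mathbf u})$ are the two projections of $(0,(y_{\rm ref},\dots,y_{\rm ref}))$, a vector of norm $O(\sqrt T)$.

Fix $\mathbf u$. Let $(\mathbf u',\mathbf y')$ be the response of (1) to the disturbance $\mathbf w=Z\mathbf u$ under the feedback $u'_t=-Kx_t$. Then $\mathbf y'=\mathcal G\mathbf u'+\mathcal G'Z\mathbf u$ and $\|(\mathbf u',\mathbf y')\|\lesssim\|Z\|\|\mathbf u\|$. The pair $(\mathbf u,\widehat{\mathcal G}\mathbf u)-(\mathbf u',\mathbf y')$ lies in the graph of $\mathcal G$. Hence $\|(I-\Pi)\widehat\Pi\|\lesssim\|Z\|$.

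The graphs have the same dimension. Therefore $\|\Pi-\widehat\Pi\|$ and $\|(I-\Pi)\widehat\Pi\|$ both equal the sine of their largest principal angle, and the claim follows. ∎

### C. Proof of Theorem II.2

Let $W$ collect the noise sequences of the experiments. Then $YU^\dagger=\mathcal G+\mathcal G'Z$ with $Z=WU^\dagger$. Since $\mathbb E\|UU^\top/N-I\|_F^2\le2(mT)^2/N\to0$, we may work on the event $\frac N2I\preceq UU^\top\preceq2NI$. There,
$$\mathbb E[\|Z\|_F^2\mid U]=T\operatorname{tr}\Omega\ \operatorname{tr}(UU^\top)^{-1}\lesssim T^2/N .$$
Write $\widehat{\mathbf u}=\widehat{\mathbf u}_{\rm direct}$ and $\mathbf w=Z\widehat{\mathbf u}$. Comparison with the zero input gives $\|\widehat{\mathbf u}\|\lesssim\sqrt T$. By Lemma II.1,
$$\|\mathbf w\|+\|\widehat{\mathbf u}-\mathbf u^*\|+\|\mathcal G(\widehat{\mathbf u}-\mathbf u^*)+\mathcal G'\mathbf w\|=O_{\mathbb P}(T^{3/2}/\sqrt N). \tag{13}$$
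It therefore suffices to show that $(\sqrt N\|\mathcal G'\mathbf w\|)^{1/T}\to\rho$ in probability. The upper bound follows from (13) and $\|\mathcal G'\|\lesssim T^n\rho^T$.

For the lower bound, take $\ell\neq0$ with $\ell^*A=\lambda\ell^*$ and $|\lambda|=\rho$. The functional $\psi(\mathbf w)=\sum_{t<T}\lambda^{-t}\ell^*w_t$ has norm bounded uniformly in $T$. The state driven by $\mathbf w$ alone satisfies $\ell^*x_T=\lambda^{T-1}\psi(\mathbf w)$. So (9) gives
$$\rho^T|\psi(\mathbf w)|\lesssim\|\mathbf w\|+\|\mathcal G'\mathbf w\| . \tag{14}$$

Given $U$, the vector $Z\mathbf u^*$ is distributed as $\|U^\dagger\mathbf u^*\|$ times a noise sequence of (1). Since $u_0^*\to S^{-1/2}\bar\omega\ne0$, we have $\|U^\dagger\mathbf u^*\|\gtrsim N^{-1/2}$ for large $T$. The real or the imaginary part of $\psi(Z\mathbf u^*)$ is thus Gaussian with variance $\gtrsim1/N$. It follows that $|\psi(Z\mathbf u^*)|\ge2T^{-1/4}N^{-1/2}$ with probability tending to one.

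On the other hand, $N\ge T^6$ gives
$$|\psi(Z(\widehat{\mathbf u}-\mathbf u^*))|=O_{\mathbb P}(T^{5/2}/N)=O_{\mathbb P}(T^{-1/2}N^{-1/2}).$$
Hence $|\psi(\mathbf w)|\ge T^{-1/4}N^{-1/2}$ with probability tending to one. Now (13) and (14) give the lower bound. ∎

### D. Proof of Lemma II.3

We treat one output $i$ with failure probability $\delta/p$ and take a union bound. Below, $r<1$ is a constant close enough to one.

*Step 1: the residuals.* The row $g_i$ has no zeros. By the Fejér–Riesz theorem, $g_i\Omega g_i^*=\sigma^2|\phi|^2$ on the unit circle, where $\sigma>0$ and $\phi$ is a real polynomial with $\phi(0)=1$ and no zero in the closed disc. Put
$$H=\phi/a_i,\qquad \Psi=g_i\Omega^{1/2}/\phi .$$
Then $\mathcal G_i'\Omega^{1/2}=H\Psi$. The row $\Psi$ is stable, satisfies $\Psi\Psi^*=\sigma^2$ on the circle, and has the polynomial right inverse $\Omega^{-1/2}\pi_i\phi$.

For $\theta=(\alpha,\beta)$, the residual in (2) is the response of the row series
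$$\mathcal L(\theta)=[\,\alpha\mathcal G_i-\beta,\ \ \alpha H\Psi\,]$$
to the standard Gaussian signal $\eta=(\mathbf u,\Omega^{-1/2}\mathbf w)$. The map $\mathcal L$ is linear and injective. For a row series $e$, define
$$\|e\|_L^2=\sum_{t=L-1}^{T-1}\sum_{k\le t}|e_k|^2 .$$
This is the squared Frobenius norm of the last $T-L+1$ rows of its Toeplitz matrix. The expectation of (2) is thus $N\|\mathcal L(\theta)\|_L^2$. The inner sum is nondecreasing in $t$, so
$$\|e\|^2\le\frac{T}{T-L+1}\|e\|_L^2\le L\,\|e\|_L^2 . \tag{15}$$

*Step 2: the bias.* Let $\bar\theta$ minimize $\|\mathcal L(\theta)\|_L$ subject to $\alpha(0)=1$, and put $\mathcal L_0=[0,\Psi]$. We claim that
$$\|\mathcal L(\bar\theta)-\mathcal L_0\|_L\lesssim\sqrt T\,r^L . \tag{16}$$

For large $c_0$ we have $L>n$. Let $q$ be the Taylor polynomial of $1/\phi$ of degree $L-n-1$. The pair $\theta^\circ=(qa_i,\ qg_iB)$ is admissible, and $\mathcal L(\theta^\circ)=[0,\ q\phi\Psi]$. The coefficients of $q\phi-1$ have absolute sum $O(r^L)$. Hence $\|\mathcal L(\theta^\circ)-\mathcal L_0\|_L\lesssim\sqrt Tr^L$.

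Let $\Pi_{\mathcal V}$ be the orthogonal projection, for $\|\cdot\|_L$, onto $\mathcal V=\{\mathcal L(\alpha,\beta):\alpha(0)=0\}$. Then
$$\mathcal L(\bar\theta)-\mathcal L_0=(I-\Pi_{\mathcal V})(\mathcal L(\theta^\circ)-\mathcal L_0)-\Pi_{\mathcal V}\mathcal L_0 .$$
It remains to bound the last term. Each element of $\mathcal V$ has the form $[e,f\Psi]$ with $f$ scalar and $f(0)=0$. Let $f^t$ be the truncation of $f$ to degree $t$. Parseval's identity gives $\sum_{k\ge0}(f^t\Psi)_k\Psi_k^\top=\sigma^2f(0)=0$. Using first the stability of $\Psi$ and then its right inverse,
$$\Big|\sum_{k\le t}(f\Psi)_k\Psi_k^\top\Big|=\Big|\sum_{k>t}(f^t\Psi)_k\Psi_k^\top\Big|\lesssim r^t\Big(\sum_{k\le t}f_k^2\Big)^{1/2}\lesssim r^t\Big(\sum_{k\le t}|(f\Psi)_k|^2\Big)^{1/2}.$$
Summing over $L-1\le t<T$ and applying Cauchy–Schwarz gives $\|\Pi_{\mathcal V}\mathcal L_0\|_L\lesssim r^L$. This proves (16).

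If $L=T$, then $\beta$ is unrestricted modulo $z^T$, so the first block of $\mathcal L(\bar\theta)$ is exactly zero.

*Step 3: the sampling error.* Represent each row series by the last $T-L+1$ rows of its Toeplitz matrix. Let $M_1,\dots,M_d$ be a Frobenius-orthonormal basis of $\mathcal V$, where $d<(m+1)L$. Let $\bar M$ represent $\mathcal L(\bar\theta)$. Then $\bar M$ is orthogonal to every $M_j$. Also $\|\bar M\|\lesssim1$, by (16) and $L\ge c_0\log T$.

Let $\Sigma_{jl}$ and $h_j$ be the averages over the experiments of $\eta^\top M_j^\top M_l\eta$ and $\eta^\top M_j^\top\bar M\eta$. Then $\mathbb E\Sigma=I$ and $\mathbb Eh=0$. When $\Sigma$ is invertible, the normal equations say that $\mathcal L(\widehat\theta-\bar\theta)$ has coordinates $-\Sigma^{-1}h$. Since $\operatorname{Var}(\eta^\top X\eta)\le2\|X\|_F^2$ for every square matrix $X$,
$$\mathbb E\|\Sigma-I\|_F^2\le\frac{2d^2}{N},\qquad \mathbb E|h|^2\le\frac{2d\,\|\bar M\|^2}{N}.$$
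Apply Markov's inequality and $N\ge c_0L^2/\delta$. With probability at least $1-\delta/p$, we get $\Sigma\succeq I/2$ and
$$\|\mathcal L(\widehat\theta-\bar\theta)\|_L^2\lesssim L/(N\delta). \tag{17}$$

*Step 4: conclusion.* We have $\mathcal L(\widehat\theta)-\mathcal L_0=[E_i,\ (\widehat\alpha_iH-1)\Psi]$. Combine (15)–(17), the remark on $L=T$, the right inverse of $\Psi$, and $Lr^{2L}\lesssim r^L$. This gives
$$\|E_i\|\lesssim\varepsilon,\qquad \|\widehat\alpha_iH-1\|^2\lesssim\frac{L^2}{N\delta}+Tr^L .$$
For large $c_0$, we have $\|\widehat\alpha_iH-1\|\le1/2$, and so
$$\widehat\alpha_i^{-1}=(\widehat\alpha_iH)^{-1}H,\qquad \|(\widehat\alpha_iH)^{-1}\|\le2 . \tag{18}$$
Finally, $H$ is $a^{-1}$ times the fixed polynomial $\phi a/a_i$. Hence $\|\widehat\alpha_i^{-1}\mathbf u\|\lesssim\|a^{-1}\mathbf u\|$. ∎

### E. Proof of Theorem II.4

Work on the event constructed in Appendix D, and drop the subscripts $i$ and ${\rm id}$. Since $p=1$, we have $H=\mathcal G'\pi\phi$. By (3) and (18), $\widehat{\mathcal G}=\mathcal G+\mathcal G'Z$ with
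$$Z=-\pi\phi\,(\widehat\alpha H)^{-1}E,\qquad \|Z\|\lesssim\varepsilon .$$
Lemma II.1 gives (i), and also $\|\widehat{\mathcal G}\widehat{\mathbf u}-\mathcal G\mathbf u^*\|\lesssim\sqrt T\varepsilon$.

Now let $m=1$. The realization is minimal, so the scalar polynomials $a$ and $a\mathcal G$ are coprime. Hence $1/a=q_1+q_2\mathcal G$ for fixed polynomials $q_1,q_2$, and
$$\|a^{-1}\mathbf u\|\lesssim\|\mathbf u\|+\|\mathcal G\mathbf u\|.$$
Put $\Delta=\|(\mathcal G-\widehat{\mathcal G})\widehat{\mathbf u}\|$. Comparison with the zero input gives $\|\widehat{\mathbf u}\|+\|\widehat{\mathcal G}\widehat{\mathbf u}\|\lesssim\sqrt T$. By (3) and Lemma II.3,
$$\Delta\lesssim\varepsilon\|a^{-1}\widehat{\mathbf u}\|\lesssim\varepsilon(\sqrt T+\Delta).$$
Taking $c_0$ large makes $\varepsilon$ small enough to absorb the last term, so $\Delta\lesssim\sqrt T\varepsilon$. This proves (ii). For the stated choice of $L$, either $L=T$ or $Tr^L\le1/N$, which gives the final claim. ∎

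### F. Proof of Lemma III.1

The subspace $\mathcal K_\gamma^\perp$ defined by (4) is invariant under multiplication by $z$. So $\mathcal K_\gamma$ is invariant under the backward shift. Let $\mathsf X$ be the restriction of that shift to $\mathcal K_\gamma$, and let $\mathsf Ek=k_0$. Then $\mathsf E^*\mathsf E=I-\mathsf X^*\mathsf X$ and $k(1)=\mathsf E(I-\mathsf X)^{-1}k$. Consequently,
$$\begin{aligned}\operatorname{tr}\Xi(\gamma)&=\operatorname{tr}\big[(I-\mathsf X^*)^{-1}(I-\mathsf X^*\mathsf X)(I-\mathsf X)^{-1}\big]\\&=\operatorname{tr}\big[(I-\mathsf X)^{-1}+(I-\mathsf X^*)^{-1}-I\big]=\sum_\zeta\frac{1-|\zeta|^2}{|1-\zeta|^2},\end{aligned}$$
where $\zeta$ runs over the eigenvalues of $\mathsf X^*$ with multiplicity.

The operator $\mathsf X^*$ is similar to multiplication by $z$ on $\ell^2/\mathcal K_\gamma^\perp$. After complexification, Hermite interpolation identifies this quotient with
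$$\bigoplus_{|\lambda|>\gamma}D\cdot\big(\mathbb C[z]/(z-1/\lambda)^{\mu_\lambda}\big)^m .$$
On the summand of $\lambda$, the only eigenvalue is $1/\lambda$. To find its dimension, let $s_1,\dots,s_m$ be the exponents in the local Smith form of $D$ at $1/\lambda$. We have
$$D^{-1}=S^{1/2}\big(I+zK(I-zA)^{-1}B\big),\qquad \det D=\frac{\det(I-zA)}{\det S^{1/2}\,\det(I-zA_K)} .$$
The first identity gives $s_j\le\mu_\lambda$, and the second gives $\sum_js_j=n_\lambda$. The dimension is therefore $\sum_j(\mu_\lambda-s_j)=m\mu_\lambda-n_\lambda$. This proves (5).

In the setting of (6), $D(1/\lambda)$ has rank $m-1$. The identity $(I-A_K/\lambda)v=BKv/\lambda$ shows that $Kv\neq0$ and that $D(1/\lambda)S^{1/2}Kv=0$. So $\mathcal K_\gamma$ consists of the sequences $(\lambda^{-t}e)_{t\ge0}$ with $e\perp S^{1/2}Kv$. Such a sequence has squared norm $|e|^2/(1-\lambda^{-2})$ and sum $e/(1-\lambda^{-1})$. Thus $\Xi(\gamma)$ is $(\lambda+1)/(\lambda-1)$ times the orthogonal projection onto $(S^{1/2}Kv)^\perp$. ∎

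### G. Proof of Theorem III.2

Steps 1 and 2 prove (i). Steps 3 to 5 prove (ii) and (iii). Both bounds work through the quantity $\|a^{-1}\mathbf u\|$.

*Step 1: a comparison input.* We construct inputs $\mathbf u_T$ such that
$$\limsup_{T}{\rm Gap}(\mathbf u_T)\le\Gamma(\gamma),\qquad \|a^{-1}\mathbf u_T\|^2=O(N/T^5). \tag{19}$$

Extend $\omega^*$ by zero. By (12), $\langle k^j,\omega^*\rangle\to k^j(1)^\top\bar\omega$. The Gram matrix of the length-$T$ truncations of the $k^j$ tends to the identity. For large $T$, there is therefore $\chi_T$ in their span such that $\omega_T=\omega^*+\chi_T$ is orthogonal to $\mathcal K_\gamma$, and
$$\|\chi_T\|^2\to\sum_j\big(k^j(1)^\top\bar\omega\big)^2=\Gamma(\gamma).$$
Let $\mathbf u_T=D\omega_T$ modulo $z^T$. The first part of (19) follows from (11).

Put $a_\gamma=\prod_{|\lambda|>\gamma}(1-\lambda z)^{\mu_\lambda}$. By (4), the rational function $D\omega_T/a_\gamma$ is stable. Since $D/a_\gamma$ is bounded on the unit circle, Parseval's identity gives $\|a_\gamma^{-1}\mathbf u_T\|\lesssim\|\omega_T\|\lesssim\sqrt T$.

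It remains to multiply by $a_\gamma/a$, whose induced norm is at most the absolute sum of its first $T$ coefficients. If no eigenvalue satisfies $1<|\lambda|<\gamma$, this sum is $O(T^\nu)$, and $T^{2\nu+1}\le N/T^5$. Otherwise it is $O(\gamma_0^T)$ for some $\gamma_0<\gamma$, and $T\gamma_0^{2T}=O(N/T^5)$. This proves (19).

*Step 2: proof of (i).* Apply Lemma II.3 with $L=T$ and $\delta=T^{-1/2}$, so that $\varepsilon^2=T^{5/2}/N$. Write $\widehat J(\mathbf u)=F(\mathbf u,\widehat{\mathcal G}_{\rm id}\mathbf u)$, and let $V(\mathbf u)$ be the penalty in (7). By (3) and the triangle inequality, for all inputs,
$$\big|\sqrt J-\sqrt{\widehat J}\,\big|\le\sqrt{\tau V},\qquad\text{with }\ \tau\lesssim\varepsilon^2N/T^4=T^{-3/2}.$$
Cauchy–Schwarz gives $J\le(1+\tau)(\widehat J+V)$ and $\widehat J\le(1+\tau)(J+V)$. Since $\widehat{\mathbf u}_{\rm pen}$ minimizes $\widehat J+V$,
$$J(\widehat{\mathbf u}_{\rm pen})\le(1+\tau)(\widehat J+V)(\mathbf u_T)\le(1+\tau)^2\big(J(\mathbf u_T)+2V(\mathbf u_T)\big).$$
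Here $J(\mathbf u_T)=O(T)$. Also $V(\mathbf u_T)=O(1/T)$, by Lemma II.3 and (19). So, with probability at least $1-T^{-1/2}$,
$${\rm Gap}(\widehat{\mathbf u}_{\rm pen})\le{\rm Gap}(\mathbf u_T)+O(T^{-1/2}).$$
This proves (i).

*Step 3: a constraint on every design.* We show that, for almost every $B$,
$$\mathbb P\big\{\|a^{-1}\widehat{\mathbf u}\|\le T^2\sqrt N\,\|\mathcal G\widehat{\mathbf u}\|\big\}\to1 . \tag{20}$$

Give $B$ independent standard normal entries. Condition on the inputs and states of the experiments and on the design's randomization. This fixes $\widehat{\mathbf u}$. We may assume $\widehat{\mathbf u}\neq0$, since otherwise the inequality in (20) holds.

Because $x_{t+1}-Ax_t=Bu_t+w_t$, the conditional law of $\operatorname{vec}B$ is Gaussian with precision matrix
$$I+\Big(\sum_{k,t}u^{(k)}_tu_t^{(k)\top}\Big)\otimes\Omega^{-1}.$$
Choose $(i,j)$ attaining the maximum in (8) for $\widehat{\mathbf u}$, and condition also on the other entries of $B$. Then $B_{ij}$ is Gaussian, with precision equal to the corresponding diagonal entry. Its density is therefore $\lesssim(1+\|U\|_F^2)^{1/2}$.

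Under this conditioning, $\mathcal G\widehat{\mathbf u}$ equals $B_{ij}\,\mathcal G'e_i\widehat{\mathbf u}^j$ plus a fixed vector. By (8), the inequality in (20) fails only when $B_{ij}$ lies in an interval of length $\lesssim T^{-2}N^{-1/2}$. These constants do not depend on $B$. Since $\mathbb E\|U\|_F^2=mNT$, the failure probability averaged over $B$ is $O(T^{-3/2})$.

This bound is summable in $T$. By Tonelli's theorem, the failure probabilities are summable for almost every fixed $B$. The Gaussian law of $B$ has the same null sets as Lebesgue measure, so (20) follows.

*Step 4: the cost of the constraint.* For any input $\mathbf u$, let $\xi$ be the polynomial $a^{-1}\mathbf u$ modulo $z^T$. Then $a\xi=\mathbf u+z^Tb$ exactly, where $b$ has degree less than $n$ and coefficients $O(\|\xi\|)$. The left side vanishes to order $\mu_\lambda$ at $1/\lambda$. For unstable $\lambda$, this gives
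$$|\mathbf u^{(j)}(1/\lambda)|\lesssim T^n|\lambda|^{-T}\|a^{-1}\mathbf u\|,\qquad 0\le j<\mu_\lambda , \tag{21}$$
where $\mathbf u^{(j)}$ is the $j$th derivative.

We claim that, along any sequence of horizons tending to infinity,
$$\limsup\|a^{-1}\mathbf u_T\|^{1/T}\le\gamma\quad\Longrightarrow\quad\liminf{\rm Gap}(\mathbf u_T)\ge\Gamma(\gamma). \tag{22}$$
We may assume that the lower limit is a finite number $g$, and pass to a subsequence attaining it. Write $\mathbf u_T=D(\omega^*+\chi_T)$. By (11), $\chi_T$ is bounded in $\ell^2$. Along a further subsequence, it converges coordinatewise to some $\chi\in\ell^2$.

Keep only the first $s$ terms of the gap and use (10). In the limit,
$$g\ge\sum_{t<s}|\chi_t|^2-x_s^\top P_0x_s,\qquad\text{where }x_{t+1}=A_Kx_t+BS^{-1/2}\chi_t,\quad x_0=0 .$$
Since $A_K$ is Schur stable and $\chi\in\ell^2$, we have $x_s\to0$. Hence $g\ge\|\chi\|^2$.

By (12) and dominated convergence, $\mathbf u_T(z)$ converges to $D(z)\big(\bar\omega/(1-z)+\chi(z)\big)$ locally uniformly in the open disc. By (21), the bounded sequence $(\bar\omega+\chi_t)_t$ satisfies (4). This means that $\langle k^j,\chi\rangle=-k^j(1)^\top\bar\omega$ for every $j$. Bessel's inequality gives $\|\chi\|^2\ge\Gamma(\gamma)$, which proves (22).

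*Step 5: proof of (ii) and (iii).* Fix a controllable $B$ for which (20) holds.

If ${\rm Gap}(\widehat{\mathbf u})<\Gamma(\gamma)-\epsilon$, then $\|\mathcal G\widehat{\mathbf u}\|\lesssim\sqrt T$. On the event in (20), this implies $\|a^{-1}\widehat{\mathbf u}\|\lesssim T^{5/2}\sqrt N$. By (22), for large $T$ no input satisfies both this bound and ${\rm Gap}<\Gamma(\gamma)-\epsilon$. This proves (ii).

If $\Gamma(\gamma')>0$, the constant sequence $\bar\omega$ violates (4) at $\gamma'$. So there are $\lambda$ with $|\lambda|>\gamma'$ and $j<\mu_\lambda$ such that the $j$th derivative of $D(z)\bar\omega/(1-z)$ is nonzero at $1/\lambda$. By Appendix A and the hypothesis of (iii), $\widehat{\mathbf u}^{(j)}(1/\lambda)$ converges in probability to this nonzero vector. Then (20) and (21) give
$$\|\mathcal G\widehat{\mathbf u}\|\gtrsim T^{-n-2}\,|\lambda|^T/\sqrt N=(|\lambda|/\gamma)^{T+o(T)}$$
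with probability tending to one. Since $\|\mathcal G\mathbf u^*\|\lesssim\sqrt T$ and $|\lambda|>\gamma'$, statement (iii) follows. ∎
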